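\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}

\title{Separating Width of Gated Activations:\\ An Exponential Gap and a Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
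\maketitle

\begin{abstract}
One affine--activation layer can make two classes linearly separable, and existing recovery guarantees assign the same sufficient width to ReLU, GELU, and SiLU. We prove that the necessary widths can differ exponentially. We construct classes in \([-1,1]^d\), at distance \(\gamma=d^{-O(1)}\), that a GELU or SiLU layer of width \(d^{O(1)}\) separates, while a ReLU layer needs width \((1/\gamma)^{\Theta(d)}=d^{\Theta(d)}\). Up to the constant in the exponent, no classes at this distance are harder for ReLU. The lower bound allows arbitrary real weights, asks only for correct signs, and already holds on finite samples. On the same classes, the \(k\)th power of ReLU needs width \((1/\gamma)^{\Theta(d/(k+1))}\), and the lower bound extends to all piecewise polynomial activations of degree \(k\). Together with a simulation theorem, this gives a quantitative counterpart of the universal approximation criterion. A piecewise smooth activation can replace every robust finite-precision one-layer classifier at polynomial cost in width if and only if it is not piecewise polynomial.
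\end{abstract}

\section{Introduction}
\label{sec:introduction}

A hidden layer followed by a linear readout classifies correctly exactly when the layer makes the classes linearly separable. Every standard activation achieves this at some width. This leaves a quantitative question: how much does the necessary width depend on the activation?

\citet{wei2026} study such layers through the directional linear separability measure (D-LSM),
\begin{equation}
s(A,B):=1-\frac{1}{|A|}\min_{H\supseteq A}|B\cap H|,
\end{equation}
where \(A,B\) are finite and \(H\) ranges over closed halfspaces. They treat the gated activations \(t\sigma(t)\) by a common envelope analysis and obtain one sufficient width for ReLU, GELU, and SiLU. In that analysis the curvature of a smooth gate is an error term, and their certificates are sharpest for ReLU. They leave open the tradeoff between width and recovery, and the treatment of broader activation families.

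We show that this curvature can save exponentially many neurons. Our classes are labeled by the sign of a sum of \(n=d/2\) small fractions, each determined by the norm of two input coordinates. The classes are at inverse-polynomial distance, but the sum can be exponentially close to zero. A narrow smooth layer evaluates every summand accurately enough. A narrow ReLU layer cannot, but this observation does not give a lower bound. A classifier need not approximate the sum: it may mix all coordinates and produce any output with the right sign. Most of the proof is devoted to excluding these other outputs when the weights are unbounded.

Our main contributions are:
\begin{itemize}
\item \textbf{An exponential gap within the gated family.} On the same finite samples, a GELU or SiLU layer of width \(d^{O(1)}\) attains D-LSM \(1\), whereas a ReLU layer needs width \(d^{\Theta(d)}\). There is no gap in the opposite direction.
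\item \textbf{The exponent for every degree.} Piecewise polynomial activations of degree \(k\) need width \((1/\gamma)^{\Omega(d/(k+1))}\) on these samples, and \(\ReLU^k\) attains this order in the exponent (Theorem~\ref{thm:main}).
\item \textbf{A dichotomy for activations.} Among piecewise smooth activations, exactly those that are not piecewise polynomial simulate all others with overhead polynomial in the width, dimension, inverse robustness radius, and number of bits of precision (Corollary~\ref{cor:dichotomy}).
\end{itemize}

\section{Related Work}
\label{sec:related_work}

\paragraph{Nonlinear transformations and separability.}
Sufficient ReLU widths for linear separability are known for constructed layers \citep{an2015} and random layers \citep{dirksen2022,ghosal2022}. \citet{liuyang2026} treat unbounded classes, for which one ReLU layer can fail at every width. \citet{wei2026} certify partial gains for all gated activations. We consider bounded classes and compare the smallest possible widths of different activations.

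\paragraph{Activations in approximation theory.}
A continuous activation is universal exactly when it is not a polynomial \citep{leshno1993}. Smooth activations generate polynomials through finite differences and thereby attain high approximation orders \citep{mhaskar1996,liu2026smooth}. Our upper bounds use this device, together with ridge decompositions of polynomials on the disc \citep{logan1975}. GELU and SiLU approximate ReLU networks without an increase in size \citep{zhang2024}. Rational activations are separated from ReLU and from smooth activations in their dependence on the target accuracy \citep{boulle2020,tang2026}. Lower bounds for approximating a prescribed function, including the depth separations of \citet{eldan2016} and \citet{daniely2017}, do not by themselves constrain a network that only has to match its sign.

\paragraph{Activations in classification.}
Sigmoid circuits can be smaller than threshold circuits \citep{maass1991,dasgupta1996}, and \citet{pan2016} compare the exact decision regions of ReLU and threshold networks. The closest recent results are due to \citet{li2026}. They obtain a nearly quadratic advantage of sigmoid over ReLU networks for the inner product function, using growing depth. They also obtain an exponential advantage at depth two over threshold circuits whose weights are polynomially bounded. We are not aware of an earlier exponential gap between standard activations with one hidden layer on both sides, unrestricted weights, and inverse-polynomial distance between the classes.

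\paragraph{Correlation bounds.}
The final step of our lower bound is a version of the discriminator argument \citep{hajnal1993}, which ordinarily needs bounded output weights. Linear threshold functions that are hard for small weights go back to \citet{goldmann1992}. Our sum of fractions follows the use of sets with small Fourier coefficients by \citet{sherstov2021}, and its prime denominators follow \citet{ajtai1990}. We adapt the blockwise-density argument of \citet{goos2016} to convex sets. The additional ingredients are a trimming of the domain, a cluster decomposition of the network, and a transport of hard distributions onto its hyperplanes. These remove the need for weight bounds.

\section{Separating Width: Simulation and Lower Bounds}
\label{sec:main}

We first define the width needed for linear separability and bound the cost of changing the activation. We then construct classes on which the exponential part of this cost is unavoidable.

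\subsection{Separating Width and Activation Families}

\begin{definition}[Separating width]
For compact \(A,B\subset\R^d\) and \(\rho:\R\to\R\), let \(W_\rho(A,B)\) be the least \(h\ge1\) for which some function
\[
F(x)=c_0+\sum_{i=1}^h c_i\,\rho(w_i^\top x+b_i)
\]
is positive on \(A\) and negative on \(B\). All parameters are arbitrary real numbers. If no such \(h\) exists, the width is infinite.
\end{definition}

For finite nonempty \(A,B\), this is the least \(h\) for which an affine map \(T:\R^d\to\R^h\) gives \(s(\rho(T(A)),\rho(T(B)))=1\). Requiring \(T\) to be injective costs at most \(d\) further coordinates.

We call \(\rho\) \emph{locally nonpolynomial} if there is an open interval on which it is \(C^\infty\) and is not a polynomial. Examples are GELU, SiLU, ELU, softplus, and \(\tanh\). We call \(\rho\) \emph{piecewise polynomial of degree \(k\) with \(\nu\ge1\) breakpoints} if it is a polynomial of degree at most \(k\) on each interval left by deleting \(\nu\) points from \(\R\). Continuity is not required. Write \(\ReLU^k(t)=t_+^k\), where \(k=0\) gives the threshold function.

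If \(\rho(t)=t\sigma(t)\) has a bounded gate with limits \(0\) at \(-\infty\) and \(1\) at \(+\infty\), then \(\rho(\lambda t)/\lambda\to t_+\) locally uniformly as \(\lambda\to\infty\). For continuous separators on compact classes this gives the familiar inequality
\begin{equation}
W_\rho(A,B)\le W_{\ReLU}(A,B).
\end{equation}

\subsection{Simulation of Arbitrary Activations}

\begin{definition}[Ridge separability]
Let \(0<\gamma\le1\) and \(\Lambda\ge2\). Compact sets \(A,B\subset[-1,1]^d\) are \((h,\gamma,\Lambda)\)-\emph{ridge separable} if there are unit vectors \(w_i\) and Borel functions \(g_i:\R\to[-\Lambda,\Lambda]\) such that \(\sum_{i=1}^h g_i(w_i^\top x)\) is at least \(1\) within distance \(\gamma\) of \(A\) and at most \(-1\) within distance \(\gamma\) of \(B\).
\end{definition}

Each neuron may have its own activation. The parameter \(\gamma\) is the robustness radius, and \(\log\Lambda\) measures the number of bits of precision that the readout needs.

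\begin{theorem}[Simulation]
\label{thm:simulation}
There is an absolute constant \(C\) such that every \((h,\gamma,\Lambda)\)-ridge separable pair satisfies
\begin{align}
W_\rho(A,B)&\le C\,\frac{hd}{\gamma}\,\log(h\Lambda)
&&\text{for every locally nonpolynomial }\rho,
\label{eq:sim_smooth}\\
W_{\ReLU^k}(A,B)&\le C(k+1)^2\,\frac{hd}{\gamma}\,(h\Lambda)^{1/(k+1)}
&&\text{for every }k\ge0.
\label{eq:sim_spline}
\end{align}
\end{theorem}

The proof, given in Appendix~\ref{app:simulation}, uses only classical approximation tools. The first bound is linear in the number of bits, and the second is exponential in it. Our main result shows that no choice of hidden weights avoids this exponential.

\subsection{An Exponential Gap Between Activations}
\label{sec:classes}

Fix integers \(n\) and \(Q\ge n^{50}\), and put \(d=2n\). Let \(\D\subset\R^2\) be the closed unit disc and \(\Omega:=\D^n\subset[-1,1]^d\). We write \(x=(x_1,\ldots,x_n)\) with blocks \(x_j\in\D\), and normalize Lebesgue measure so that \(\vol(\Omega)=1\).

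List, with multiplicity, the fractions \(a/p\) with \(p\in(Q,2Q]\) prime and \(a\) an integer with \(|a|<p/2\). Denote the list by \(v_0,\ldots,v_{q-1}\), so that \(q\le2Q^2\). Divide the disc into \(N:=Q^4q\) concentric rings of equal area and assign these values to the rings cyclically:
\begin{equation}
u(z):=v_{\lfloor N\|z\|^2\rfloor\bmod q},
\qquad
S(x):=\sum_{j=1}^n u(x_j).
\end{equation}
For \(0<\alpha<1/2\), remove the ring boundaries by setting
\[
\Omega_\alpha:=\{x\in\Omega:\dist(N\|x_j\|^2,\Z)\ge\alpha\text{ for every }j\}.
\]
With \(\beta:=Q^{-26}\), the two classes are
\begin{equation}
A_\star:=\{x\in\Omega_\beta:S(x)>0\},
\qquad
B_\star:=\{x\in\Omega_\beta:S(x)<0\}.
\end{equation}
They are compact and at distance at least \(\gamma:=Q^{-33}\); see \eqref{eq:stability}. We write \(\chi(x):=\sgn S(x)\) for the label.

\begin{theorem}[Activation-dependent separating width]
\label{thm:main}
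There are absolute constants \(c>0\) and \(n_0\) such that, for all \(n\ge n_0\) and \(Q\ge n^{50}\), there are finite sets \(A\subset A_\star\) and \(B\subset B_\star\) with the following properties.
\begin{enumerate}
\item[(i)] Every locally nonpolynomial \(\rho\) satisfies \(W_\rho(A,B)\le Q^{68}\).
\item[(ii)] Every piecewise polynomial \(\rho\) of degree \(k\) with \(\nu\) breakpoints satisfies
\[
W_\rho(A,B)\ge \nu^{-1}Q^{\frac{cn}{k+1}-1}.
\]
\item[(iii)] For \(0\le k\le n\), we have \(W_{\ReLU^k}(A,B)\le Q^{\frac{3n}{k+1}+68}\).
\end{enumerate}
The same bounds hold for \((A_\star,B_\star)\).
\end{theorem}

Taking \(Q=n^{50}\) gives the gap stated in the introduction. An injective affine map of width \(d^{O(1)}\), followed by GELU or SiLU, attains D-LSM \(1\). With ReLU the least width that does so is \(d^{\Theta(d)}\). Any two compact subsets of \([-1,1]^d\) at distance \(\gamma\) have ReLU width \((d/\gamma)^{O(d)}\) (Appendix~\ref{app:worst_case}). The classes that are easy for the smooth gates are therefore, up to the constant in the exponent, worst-case instances for ReLU.

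Parts (ii) and (iii) also separate the powers of ReLU from one another. For fixed \(k\) and large \(n\), multiplying \(k+1\) by a sufficiently large absolute constant reduces the width by an exponential factor.

Call \(\rho\) \emph{efficiently universal} if \(W_\rho(A,B)\) is bounded by a fixed polynomial in \(h\), \(d\), \(1/\gamma\), and \(\log\Lambda\) over all \((h,\gamma,\Lambda)\)-ridge separable pairs.

\begin{corollary}[Activation dichotomy]
\label{cor:dichotomy}
Let \(\rho\) be \(C^\infty\) outside a finite set. Then \(\rho\) is efficiently universal if and only if it is not piecewise polynomial.
\end{corollary}

The proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:dichotomy} are completed in Appendix~\ref{app:main}.

\subsection{Geometry of the Lower Bound}

With unbounded weights, the output of a network may be concentrated on an arbitrarily thin slab. We therefore choose the hard distribution after seeing the network. The first step provides such a distribution in the convex hull of every set that is not too small.

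\begin{proposition}[Hard distributions in large sets]
\label{prop:hard}
Let \(K\subseteq\Omega_{2\beta}\) be a Borel set with \(\vol(K)\ge Q^{-n/10}\). There is a random point \(Z\in\conv(K)\cap\Omega_{2\beta}\) with \(S(Z)\ne0\) such that
\[
\bigl|\E\bigl[\chi(Z)e^{i\xi^\top Z}\bigr]\bigr|\le\varepsilon:=Q^{-n/20}
\qquad\text{for every }\xi\in\R^d.
\]
\end{proposition}

The proof is given in Appendix~\ref{app:hard}. For the second step, let \(a_1,\ldots,a_h\) be affine functions, none identically zero, and define
\[
\mathcal V_k(a):=\Bigl\{P_0+\sum_{i=1}^h\one[a_i>0]\,P_i:\ P_0,\ldots,P_h\text{ polynomials on }\R^d\text{ of degree at most }k\Bigr\}.
\]
A point is \emph{regular} if no \(a_i\) vanishes there. On regular points, a network of width \(W\) whose activation has degree \(k\) and \(\nu\) breakpoints agrees with a member of some \(\mathcal V_k(a)\) with \(h=\nu W\).

\begin{proposition}[Sign-consistent functions vanish]
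\label{prop:vanishing}
Suppose that \(1\le h\le Q^{cn/(k+1)-1}\). For all \(a_1,\ldots,a_h\), there is a nonempty set \(U\subseteq A_\star\cup B_\star\) of regular points such that every \(F\in\mathcal V_k(a)\) with \(\chi F\ge0\) on \(U\) vanishes on \(U\).
\end{proposition}

We first cut off every hyperplane that has little data on one side. We then group the remaining hyperplanes hierarchically, which writes \(F\) as a sum of terms that cannot cancel substantially. The largest term forces \(F\) to be comparably large on one of a few test hyperplanes. A hard distribution carried to that hyperplane correlates with \(F\), because the signs agree, but has negligible correlation with each term. Details are given in Appendix~\ref{app:lower}.

\paragraph{Connection to neural networks.}
The polynomials in \(\mathcal V_k(a)\) need not be ridge functions. The lower bound therefore covers leaky ReLU, ReLU6, hard-swish, squared ReLU, mixtures of these, and skip connections to the readout. It also covers the gated linear unit ReGLU \citep{shazeer2020}, whose units lie in \(\mathcal V_2\). In contrast, GEGLU and SwiGLU with biases contain GELU and SiLU units and separate the same classes at polynomial width.

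\section{Conclusion}

The gate of an activation can change the width needed for linear separability from polynomial to the worst possible order. The deciding property is whether the activation is piecewise polynomial. If it is, precision in the readout can cost exponentially many neurons, at a rate governed by the degree. If a single smooth piece is nonpolynomial, the cost is linear in the number of bits.

\begin{thebibliography}{99}
\small
\bibitem[Ajtai et~al.(1990)]{ajtai1990}
M.~Ajtai, H.~Iwaniec, J.~Koml\'os, J.~Pintz, and E.~Szemer\'edi. Construction of a thin set with small Fourier coefficients. \emph{Bull. London Math. Soc.}, 22, 1990.
\bibitem[An et~al.(2015)]{an2015}
S.~An, F.~Boussaid, and M.~Bennamoun. How can deep rectifier networks achieve linear separability and preserve distances? In \emph{ICML}, 2015.
\bibitem[Boull\'e et~al.(2020)]{boulle2020}
N.~Boull\'e, Y.~Nakatsukasa, and A.~Townsend. Rational neural networks. In \emph{NeurIPS}, 2020.
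\bibitem[Brudnyi and Ganzburg(1973)]{brudnyi1973}
Yu.~Brudnyi and M.~Ganzburg. On an extremal problem for polynomials in \(n\) variables. \emph{Math. USSR Izvestija}, 7, 1973.
\bibitem[Cheney(1966)]{cheney1966}
E.~W. Cheney. \emph{Introduction to Approximation Theory}. McGraw-Hill, 1966.
\bibitem[Daniely(2017)]{daniely2017}
A.~Daniely. Depth separation for neural networks. In \emph{COLT}, 2017.
\bibitem[DasGupta and Schnitger(1996)]{dasgupta1996}
B.~DasGupta and G.~Schnitger. Analog versus discrete neural networks. \emph{Neural Computation}, 8, 1996.
\bibitem[Dirksen et~al.(2022)]{dirksen2022}
S.~Dirksen, M.~Genzel, L.~Jacques, and A.~Stollenwerk. The separation capacity of random neural networks. \emph{JMLR}, 23, 2022.
\bibitem[Eldan and Shamir(2016)]{eldan2016}
R.~Eldan and O.~Shamir. The power of depth for feedforward neural networks. In \emph{COLT}, 2016.
\bibitem[Ghosal et~al.(2022)]{ghosal2022}
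P.~Ghosal, S.~Mahankali, and Y.~Sun. Randomly initialized one-layer neural networks make data linearly separable. arXiv:2205.11716, 2022.
\bibitem[Goldmann et~al.(1992)]{goldmann1992}
M.~Goldmann, J.~H{\aa}stad, and A.~Razborov. Majority gates vs.\ general weighted threshold gates. \emph{Computational Complexity}, 2, 1992.
\bibitem[G\"o\"os et~al.(2016)]{goos2016}
M.~G\"o\"os, S.~Lovett, R.~Meka, T.~Watson, and D.~Zuckerman. Rectangles are nonnegative juntas. \emph{SIAM J. Comput.}, 45, 2016.
\bibitem[Hajnal et~al.(1993)]{hajnal1993}
A.~Hajnal, W.~Maass, P.~Pudl\'ak, M.~Szegedy, and G.~Tur\'an. Threshold circuits of bounded depth. \emph{J. Comput. Syst. Sci.}, 46, 1993.
\bibitem[Leshno et~al.(1993)]{leshno1993}
M.~Leshno, V.~Lin, A.~Pinkus, and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6, 1993.
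\bibitem[Li et~al.(2026)]{li2026}
J.~Li, D.~Reichman, R.~Williams, and T.~Wu. New gate, weight and wire complexity bounds for sigmoid neural networks. arXiv:2611.21910, 2026.
\bibitem[Liu et~al.(2026)]{liu2026smooth}
Y.~Liu, Z.~Wang, L.~Wu, and S.~Zhang. Smoothness adaptivity in constant-depth neural networks: Optimal rates via smooth activations. arXiv:2602.19691, 2026.
\bibitem[Liu and Yang(2026)]{liuyang2026}
Y.~Liu and J.~Yang. Two-layer random ReLU networks can separate disjoint classes. arXiv:2611.04211, 2026.
\bibitem[Logan and Shepp(1975)]{logan1975}
B.~Logan and L.~Shepp. Optimal reconstruction of a function from its projections. \emph{Duke Math. J.}, 42, 1975.
\bibitem[Maass et~al.(1991)]{maass1991}
W.~Maass, G.~Schnitger, and E.~Sontag. On the computational power of sigmoid versus Boolean threshold circuits. In \emph{FOCS}, 1991.
\bibitem[Mhaskar(1996)]{mhaskar1996}
H.~Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. \emph{Neural Computation}, 8, 1996.
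\bibitem[Pan and Srikumar(2016)]{pan2016}
X.~Pan and V.~Srikumar. Expressiveness of rectifier networks. In \emph{ICML}, 2016.
\bibitem[Shazeer(2020)]{shazeer2020}
N.~Shazeer. GLU variants improve Transformer. arXiv:2002.05202, 2020.
\bibitem[Sherstov(2021)]{sherstov2021}
A.~Sherstov. The hardest halfspace. \emph{Computational Complexity}, 30, 2021.
\bibitem[Tang and Townsend(2026)]{tang2026}
M.~Tang and A.~Townsend. Rational neural networks have expressivity advantages. In \emph{ICML}, 2026. arXiv:2602.12390.
\bibitem[Wei et~al.(2026)]{wei2026}
Y.~Wei, X.~Qi, S.~Yang, and F.~Shen. Directional linear separability of neural representations: Geometry and transformations. arXiv:2606.08721, 2026.
\bibitem[Zhang et~al.(2024)]{zhang2024}
S.~Zhang, J.~Lu, and H.~Zhao. Deep network approximation: Beyond ReLU to diverse activation functions. \emph{JMLR}, 25, 2024.
\end{thebibliography}

\appendix

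\section{Limitations and Future Directions}

\paragraph{Precision and training.}
Our smooth separator is built from ridge functions with \(\log\Lambda=O(n\log Q)\). This order is necessary: Theorem~\ref{thm:main}(ii) and \eqref{eq:sim_spline} force \(h\Lambda\ge Q^{\Omega(n)}\) for every \((h,\gamma,\Lambda)\)-ridge separator of our classes. We make no claim that training finds such a separator. The constants, including the exponents of the margin and of the smooth width, have not been optimized.

\paragraph{Sample size and partial recovery.}
The classes \(A_\star,B_\star\) are explicit, but the finite subsets come from compactness and we do not bound their size. The theorem excludes D-LSM \(1\). It does not show that a narrow ReLU layer errs on a constant fraction of the samples.

\paragraph{Unbounded precision.}
Theorem~\ref{thm:main}(ii) places no restriction on the weights, whereas \eqref{eq:sim_smooth} depends on \(\log\Lambda\). We do not know whether this dependence can be removed.

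\section{Simulation and Upper Bounds}

\subsection{Conventions}

Whenever the classes of Section~\ref{sec:classes} are involved, \(n\) exceeds a sufficiently large absolute constant and \(Q\ge n^{50}\). Constants in \(O(\cdot)\) are absolute, and \(e(t):=e^{2\pi it}\). Under \(\vol\), the variables \(\|x_j\|^2\) are independent and uniform on \([0,1]\), so \(\vol(\Omega_\alpha)=(1-2\alpha)^n\). Moving \(x\in\Omega\) by a distance \(r\le1\) changes \(N\|x_j\|^2\) by at most \(3Nr\). Consequently,
\begin{equation}
x\in\Omega_\alpha,\quad \|x'-x\|\le\frac{\alpha}{6N}
\quad\Longrightarrow\quad
x'\in\Omega_{\alpha/2},\quad S(x')=S(x).
\label{eq:stability}
\end{equation}
Since \(N\le2Q^6\), we have \(\gamma\le\beta/(6N)\).

We also use the standard fact that a one-dimensional marginal of the uniform distribution on a ball of radius \(r\) in \(\R^d\) has a unimodal density bounded by \(\sqrt d/r\).

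\subsection{Proof of the Simulation Theorem}
\label{app:simulation}

Jackson's theorem \citep{cheney1966} states that if \(f^{(m-1)}\) is Lipschitz and \(L\ge2m\), then some polynomial of degree at most \(L\) approximates \(f\) on \([-1,1]\) within \((\pi/L)^m\|f^{(m)}\|_\infty\).

\begin{lemma}[Repeated smoothing]
\label{lem:smoothing}
Let \(|g|\le\Lambda\) on \(\R\). Let \(f\) be obtained by convolving \(g\) a total of \(m\) times with a probability density of total variation at most \(V\), where \(V\ge m\). Then \(\|f^{(m)}\|_\infty\le\Lambda V^m\), and some polynomial of degree at most \(8V\) approximates \(f\) on \([-1,1]\) within \(2^{-m}\Lambda\).
\end{lemma}

\begin{proof}
Place one derivative on each copy of the density, and apply Jackson's theorem with \(L=\lceil2\pi V\rceil\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simulation}]
Convolve the ridge separator \(m\) times with the uniform distribution on the ball of radius \(\gamma/m\). The result is at least \(1\) on \(A\) and at most \(-1\) on \(B\). It has the form \(\sum_i f_i(w_i^\top x/\sqrt d)\), where each \(f_i\) is as in Lemma~\ref{lem:smoothing} with \(V=2md/\gamma\). The arguments lie in \([-1,1]\) on \(A\cup B\). It suffices to approximate each \(f_i\) there with error less than \(1/h\).

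\paragraph{Locally nonpolynomial activations.}
Take \(m=\lceil\log_2(2h\Lambda)\rceil\). Then \(f_i\) is within \(1/(2h)\) of a polynomial of degree at most \(L=\lfloor8V\rfloor\). Choose an interval on which \(\rho\) is smooth and \(\rho^{(L)}\) has no zero. By Rolle's theorem the lower derivatives have finitely many zeros there, so some \(b\) satisfies \(\rho^{(j)}(b)\ne0\) for \(1\le j\le L\). Uniformly on \([-1,1]\),
\[
\delta^{-j}\sum_{l=0}^j(-1)^{j-l}\binom jl\rho(b+l\delta t)\longrightarrow\rho^{(j)}(b)\,t^j
\qquad(\delta\to0).
\]
Hence a constant and the \(L\) neurons \(\rho(b+l\delta t)\), \(1\le l\le L\), approximate any such polynomial arbitrarily well. The total width \(hL\) gives \eqref{eq:sim_smooth}.

\paragraph{Powers of ReLU.}
Take \(m=k+1\). On \([-1,1]\), Taylor's formula gives
\[
f_i(t)=P(t)+\frac1{k!}\int_{-1}^1f_i^{(k+1)}(\tau)(t-\tau)_+^k\,d\tau,
\qquad \deg P\le k.
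\]
The polynomial \(P\) is a combination of \(k+1\) neurons with knots to the left of \(-1\). Fix a grid of spacing \(\delta\). Replace \((t-\tau)_+^k\), as a function of \(\tau\), by its Lagrange interpolant at the \(k+1\) consecutive grid points that start at \(\delta\lfloor\tau/\delta\rfloor\). The replacement is exact unless \(t\) lies in the interval spanned by \(\tau\) and these nodes, which has length at most \((k+1)\delta\). The \(j\)th Lagrange coefficient is at most \(\binom kj\) in absolute value, so the error on that interval is at most \(2^{k+1}((k+1)\delta)^k\). The error in \(f_i\) is therefore at most
\[
(4(k+1)\delta)^{k+1}\|f_i^{(k+1)}\|_\infty\le\Lambda\bigl(8(k+1)^2d\delta/\gamma\bigr)^{k+1}.
\]
Choose \(\delta\) to make the right side \(1/(2h)\). Each \(f_i\) then uses \(O(1/\delta+k+1)\) neurons, which gives \eqref{eq:sim_spline}.
\end{proof}

\subsection{Ridge Separability of the Constructed Classes}

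\begin{lemma}[A ridge separator]
\label{lem:ridge}
The pair \((A_\star,B_\star)\) is \((Q^{34},Q^{-33},Q^{2n})\)-ridge separable.
\end{lemma}

\begin{proof}
A nonzero value of \(S\) has absolute value at least \((2Q)^{-n}\), because its denominator is at most \((2Q)^n\). Apply Lemma~\ref{lem:smoothing} to \(t\mapsto v_{\lfloor Nt\rfloor\bmod q}\), with \(m=\lceil\log_2(2n(2Q)^n)\rceil\) and the uniform density on \([-\beta/(2Nm),\beta/(2Nm)]\). Here \(V=2Nm/\beta\), and smoothing does not change the value at \(t\) if \(\dist(Nt,\Z)\ge\beta/2\). Substituting \(t=r^2\) gives an even polynomial \(R(r)\) of degree \(L\le2Q^{33}\) with \(|R|\le1\) on \([-1,1]\) and
\[
\Bigl|\sum_{j=1}^nR(\|x_j\|)-S(x)\Bigr|\le\tfrac12(2Q)^{-n}
\qquad(x\in\Omega_{\beta/2}).
\]
By \eqref{eq:stability}, the function \(2(2Q)^n\sum_jR(\|x_j\|)\) is at least \(1\) within distance \(\gamma\) of \(A_\star\) and at most \(-1\) within distance \(\gamma\) of \(B_\star\).

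To write it as a ridge sum, use the Abel inversion formula
\[
g(t):=R(0)+t\int_0^{\pi/2}R'(t\sin\theta)\,d\theta .
\]
The mean of \(g(r\cos\theta)\) over the circle is \(R(r)\). For each even monomial this follows from Wallis' identity \(lI_lI_{l-1}=\pi/2\), where \(I_l=\int_0^{\pi/2}\sin^l\theta\,d\theta\). Since \(\deg g\le L\), the mean may be taken over \(L+1\) equally spaced angles. Thus \(R(\|z\|)\) is the average of \(g(w^\top z)\) over \(L+1\) fixed unit vectors \(w\in\R^2\). Markov's inequality gives \(|g|\le1+2L^2\) on \([-1,1]\), and we set \(g=0\) elsewhere. We obtain \(n(L+1)\le Q^{34}\) ridge functions, each bounded by \(Q^{2n}\).
\end{proof}

\subsection{The Worst-Case ReLU Width}
\label{app:worst_case}

Let \(A,B\subset[-1,1]^d\) be any compact sets at distance at least \(\gamma\le1/2\). Consider the function with period \(4\) in each coordinate that equals \(2\) within distance \(\gamma/3\) of \(A\), equals \(-2\) within distance \(\gamma/3\) of \(B\), and vanishes on the rest of \([-2,2]^d\). The product Fej\'er kernel of degree \(L\) has mass \(O(d^{3/2}/(L\gamma))\) outside the ball of radius \(\gamma/6\). For some \(L=O(d^{3/2}/\gamma)\), the Fej\'er mean is therefore a ridge separator with robustness radius \(\gamma/6\). It consists of at most \((2L+1)^d\) sinusoids of bounded amplitude. Hence \eqref{eq:sim_spline} gives \(W_{\ReLU}(A,B)\le(d/\gamma)^{O(d)}\).

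\section{Hard Distributions in Large Sets}
\label{app:hard}

\subsection{Fourier Decay of the Fractions}

The list of fractions is symmetric about zero, so \(\varphi(t):=q^{-1}\sum_le(tv_l)\) is real.

\begin{lemma}[Small Fourier coefficients]
\label{lem:fractions}
If \(Q^{1/4}\le|t|\le Q^n\), then \(|\varphi(t)|\le2Q^{-1/4}\).
\end{lemma}

\begin{proof}
A prime \(p\) contributes a geometric sum of absolute value at most \(\min\{p,\,p/(2\dist(t,p\Z))\}\) to \(q\varphi(t)\). Since \(q=\sum_pp\), the primes with \(\dist(t,p\Z)\ge Q^{1/4}/2\) contribute at most \(Q^{-1/4}\) to \(|\varphi(t)|\). Every other prime divides one of at most \(2Q^{1/4}\) integers near \(t\). These integers are nonzero and smaller than \(Q^{n+1}\) in absolute value, so each has at most \(n\) prime factors exceeding \(Q\). The prime number theorem gives \(q\ge Q^2/(2\log Q)\). The remaining primes therefore contribute at most \(8nQ^{-3/4}\log Q\le Q^{-1/4}\).
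\end{proof}

\subsection{Equidistribution of Midpoints}

\begin{lemma}[Midpoint bound]
\label{lem:midpoint}
Let \(X,X'\) be independent and identically distributed in \(\Omega\), and let \(Y=(X+X')/2\). Let \(I\subseteq[n]\), and suppose that for every \(T\subseteq I\) the marginal \(X_T\) has density at most \(Q^{|T|}\) with respect to the uniform probability on \(\D^T\). For \(j\in I\), let \(f_j:\R\to\mathbb C\) be a \(1\)-periodic Borel function with \(|f_j|\le1\) and mean \(\bar f_j\). Then, for every \(\xi\in\R^d\),
\[
\Bigl|\E\Bigl[e^{i\xi^\top Y}\Bigl(\prod_{j\in I}f_j(Q^4\|Y_j\|^2)-\prod_{j\in I}\bar f_j\Bigr)\Bigr]\Bigr|
\le\prod_{j\in I}(|\bar f_j|+2Q^{-3})-\prod_{j\in I}|\bar f_j|.
\]
\end{lemma}

\begin{proof}
Equip \(\D\) with the uniform probability. For an integer \(l\ne0\), the kernel \(e(lQ^4\|z+z'\|^2/4)\) equals \(e(lQ^4z^\top z'/2)\) times unimodular functions of \(z\) and of \(z'\). By Plancherel's theorem in the plane, its operator norm on \(L^2(\D)\) is at most \(2/(\pi|l|Q^4)\). Expanding \(f_j\) in a Fourier series and using Cauchy--Schwarz, the kernel \(f_j(Q^4\|z+z'\|^2/4)-\bar f_j\) has operator norm at most
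\[
\sum_{l\ne0}\frac{2|\widehat f_j(l)|}{\pi|l|Q^4}\le2Q^{-4}.
\]
The series of kernels converges in \(L^2(\D^2)\), because \(\|z+z'\|^2/4\) has a bounded density.

Expand the product in the lemma by writing \(f_j=\bar f_j+(f_j-\bar f_j)\). Consider the term in which the centered factors are indexed by \(T\ne\varnothing\). Apart from the factor \(\prod_{j\in I\setminus T}\bar f_j\), it is the bilinear form of the tensor product of these kernels, evaluated at \((g,g)\). Here \(g\) is the density of \(X_T\) multiplied by \(\E[e^{i\xi^\top X/2}\mid X_T]\). Since \(\|g\|_2^2\le Q^{|T|}\), the form is at most \((2Q^{-3})^{|T|}\) in absolute value. Summing over \(T\) proves the lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hard}}

\begin{proof}
\emph{Fixing a few blocks.}
For \(J\subseteq[n]\) and \(x_J\in\D^J\), let \(K(x_J)\) be the fiber of \(K\) over \(x_J\), measured by the uniform probability on the remaining blocks. Choose \((J,x_J)\) with \(|J|\) maximal subject to
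\[
\vol(K(x_J))\ge Q^{|J|}\vol(K).
\]
The empty set qualifies, and \(|J|\le n/10\) because the left side is at most \(1\). Let \(X,X'\) be independent and uniform on this fiber, with \(X_J=X'_J=x_J\). By maximality, Lemma~\ref{lem:midpoint} applies with \(I=[n]\setminus J\). The midpoint \(Y\) lies in \(\conv(K)\) and has \(Y_J=x_J\).

Call \(\lfloor N\|Y_j\|^2\rfloor\bmod q\) the symbol of block \(j\). Choose \(J'\subseteq I\) of size \(|J|\) or \(|J|+1\) so that \(m:=|I\setminus J'|\) is even; then \(m\ge3n/4\). The list of fractions is symmetric and contains \(0\). We may therefore prescribe symbols on \(J'\) whose values sum to \(-\sum_{j\in J}u(x_j)\). Let \(\mathcal E\) be the event that \(Y\in\Omega_{2\beta}\) and that \(Y\) has the prescribed symbols on \(J'\). On \(\mathcal E\),
\[
S(Y)=\sum_{j\in I\setminus J'}u(Y_j).
\]

\emph{Two consequences of the midpoint bound.}
The blocks in \(J\) already satisfy the condition defining \(\Omega_{2\beta}\). For \(j\in I\), this condition and the symbol are \(1\)-periodic functions of \(Q^4\|Y_j\|^2\). Put \(\kappa=1-4\beta\) and \(p_0=(\kappa/q)^{|J'|}\kappa^m\).

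First, let \(f_j\) be the indicator of the condition together with one given symbol, so that \(\bar f_j=\kappa/q\). With \(\xi=0\), the relative error in Lemma~\ref{lem:midpoint} is at most \((1+8/Q)^n-1\le1/2\). Thus every pattern of symbols on \(I\setminus J'\) occurs jointly with \(\mathcal E\) with probability at least \(p_0q^{-m}/2\). If \(S_0\) denotes a sum of \(m\) independent uniform entries of the list, then
\begin{equation}
\E[\one_{\mathcal E}\,g(S(Y))]\ge\tfrac12p_0\,\E g(S_0)
\qquad\text{for every }g\ge0.
\label{eq:uniformity}
\end{equation}

Second, keep these functions on \(J'\). On \(I\setminus J'\), use the indicator of the condition multiplied by \(e(tu(Y_j))\), which has mean \(\kappa\varphi(t)\). Put \(\Theta=Q^{n/15}\). Lemmas~\ref{lem:midpoint} and~\ref{lem:fractions} give
\begin{equation}
\bigl|\E[\one_{\mathcal E}\,e^{i\xi^\top Y}e(tS(Y))]\bigr|
\le2p_0\bigl(|\varphi(t)|+4Q^{-3}\bigr)^m
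\le
\begin{cases}
4p_0,&t\in\R,\\
2p_0\Theta^{-2},&Q^{1/4}\le|t|\le2\Theta.
\end{cases}
\label{eq:joint}
\end{equation}
The last case uses \((3Q^{-1/4})^m\le Q^{-3n/20}\le\Theta^{-2}\).

\emph{Reweighting near \(S=0\).}
Define
\[
\psi(t):=t\Bigl(\frac{\sin(\pi t/2)}{\pi t/2}\Bigr)^4,
\qquad
G:=\one_{\mathcal E}\,\psi(\Theta S(Y)).
\]
Then \(|\psi|\le1\) and \(t\psi(t)\ge0\). The Fourier transform \(\widehat\psi\) is Lipschitz, is supported on \([-1,1]\), and vanishes at \(0\). Insert
\(\psi(\Theta S)=\Theta^{-1}\int\widehat\psi(t/\Theta)e(tS)\,dt\)
and split the integral at \(|t|=Q^{1/4}\). By \eqref{eq:joint},
\begin{equation}
|\E[Ge^{i\xi^\top Y}]|=O(p_0Q^{1/2}\Theta^{-2}).
\label{eq:numerator}
\end{equation}

By \eqref{eq:uniformity} and \(|\psi|\ge\psi^2\),
\[
\E|G|\ge\frac{p_0}{2}\,\E\psi^2(\Theta S_0)
=\frac{p_0}{2\Theta}\int_{-2\Theta}^{2\Theta}\widehat{\psi^2}(t/\Theta)\,\varphi(t)^m\,dt.
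\]
For \(|t|\le Q^{1/4}\), the first factor of the integrand exceeds a positive absolute constant, and the second is nonnegative because \(m\) is even. For \(|t|\le1/n\), we have \(\varphi(t)^m\ge\cos^n(\pi/n)\ge1/2\). The range \(|t|>Q^{1/4}\) contributes \(O(p_0\Theta^{-2})\) in absolute value. Hence \(\E|G|\ge c_1p_0/(n\Theta)\) for an absolute \(c_1>0\).

Let \(Z\) have the law of \(Y\) reweighted by \(|G|/\E|G|\). Wherever \(G\ne0\), we have \(Y\in\Omega_{2\beta}\), \(S(Y)\ne0\), and \(G=\chi(Y)|G|\). By \eqref{eq:numerator},
\[
\bigl|\E[\chi(Z)e^{i\xi^\top Z}]\bigr|=O(nQ^{1/2}/\Theta)\le Q^{-n/20}.
\qedhere
\]
\end{proof}

\section{Lower Bounds for Piecewise Polynomial Layers}
\label{app:lower}

\subsection{Polynomial Preliminaries}

Fix \(a_1,\ldots,a_h\) as in Proposition~\ref{prop:vanishing}, and put
\[
M:=hQ,\qquad r:=M^{-37}.
\]
The hypothesis says that \(M^{k+1}\le Q^{cn}\), or equivalently
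\begin{equation}
\varepsilon\le M^{-(k+1)/(20c)}.
\label{eq:epsilon}
\end{equation}
The constant \(c\) is chosen last, and no \(O(\cdot)\) depends on it. We assume \(c\le1/760\), so that \(k<n\) and \(M^{38}\le Q^{n/20}\). For a polynomial \(P\) on \(\R^d\), let \(\|P\|\) be its maximum absolute value on the centered ball of radius \(\sqrt n\). This ball contains \(\Omega\).

We use two classical facts about a real polynomial \(P\) of degree at most \(j\).
\begin{enumerate}
\item[(P1)] If \(E\) is a subset of positive measure of a convex body \(V\subset\R^l\), then
\(\sup_V|P|\le(4l|V|/|E|)^j\sup_E|P|\) \citep{brudnyi1973}.
\item[(P2)] If \(|P|\le1\) on the unit ball of \(\R^d\), then the absolute values of its coefficients sum to at most \((14d)^j\le Q^j\). Indeed, Markov's coefficient inequality bounds each homogeneous part by \((1+\sqrt2)^j\) on the ball. Polarization then bounds each of its at most \(d^j\) tensor entries at the cost of a factor \(e^j\).
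\end{enumerate}

Let \(\sgn t=2\cdot\one[t>0]-1\) and \(\clip t=\max\{-1,\min\{t,1\}\}\). A function is \emph{elementary} if it is a product of at most \(k+1\) factors of the form \(\sgn a(x)\) or \(\clip a(x)\), with \(a\) affine. Elementary functions are bounded by \(1\) and remain elementary after an affine substitution.

\subsection{Trimming the Domain}

Let \(\Gamma:=\Omega_{1/Q}\) and \(\eta:=1/(100h)\), so that \(\vol(\Gamma)\ge0.99\). Start with \(D\) equal to the interior of \(\Omega\). Suppose that a hyperplane \(\{a_i=0\}\) meets \(D\), and that the part of \(\Gamma\cap D\) on one of its sides has volume less than \(\eta\). Then replace \(D\) by its intersection with the other open side. Repeat until no such hyperplane remains.

Each hyperplane is used at most once. The final set \(D\) is therefore open and convex, with \(\vol(\Gamma\cap D)\ge0.98\). Call a hyperplane \emph{deep} if \(\Gamma\cap D\) has volume at least \(\eta\) on each of its sides. Every hyperplane \(\{a_i=0\}\) either misses \(D\) or is deep.

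The set \(D\) contains the centered ball of radius \(1/(4\sqrt n)\). Otherwise \(D\subseteq\{w^\top x<1/(4\sqrt n)\}\) for some unit vector \(w\). Some block of \(w\) has norm at least \(1/\sqrt n\), so the symmetric variable \(w^\top x\) has density at most \(\sqrt n\) under \(\vol\). This would give \(\vol(D)\le3/4\).

\subsection{Hard Distributions Near Deep Hyperplanes}

\begin{lemma}[Localization]
\label{lem:localization}
For every deep hyperplane \(H\), there is a random point \(X\) with a density and with the following properties.
\begin{enumerate}
\item[(a)] Almost surely \(\dist(X,H)\le2r\), and every point within distance \(M^{-34}\) of \(X\) lies in \(D\cap(A_\star\cup B_\star)\) and has label \(\chi(X)\).
\item[(b)] If \(\deg P\le j\) and \(0<\alpha<1\), then \(|P(X)|\ge(\alpha r/Q)^j\|P\|\) with probability at least \(1-\alpha\).
\item[(c)] Every elementary \(g\) satisfies \(|\E[\chi(X)g(X)]|\le M^{O(k+1)}\varepsilon\).
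\end{enumerate}
\end{lemma}

\begin{proof}
Write \(H=\{w^\top x=b\}\) with \(\|w\|=1\) and \(b\ge0\). Put \(D':=(1-\eta/Q)D\). This set contains the centered ball of radius \(1/(5\sqrt n)\), and \(\vol(D\setminus D')\le d\eta/Q\le\eta/2\). By convexity, every point within distance \(M^{-2}\le\eta/(4Q\sqrt n)\) of \(D'\) lies in \(D\). Define
\[
K:=D'\cap\Omega_{2\beta}\cap\{|w^\top x-b|\le r\}.
\]

\emph{The set \(K\) is large.}
The part of \(\Gamma\cap D'\) above \(H\) has volume at least \(\eta/2\). By the pigeonhole principle, there is \(t\in(0,2\sqrt n]\) such that
\[
\Sigma:=\Gamma\cap D'\cap\{|w^\top x-b-t|\le r\}
\quad\text{has}\quad
\vol(\Sigma)\ge\frac{\eta r}{2\sqrt n}.
\]
For each block \(j\), choose a unit vector \(e_j\) supported on that block and orthogonal to \(w\). Let \(\zeta=\sum_j\zeta_je_j\), where the \(\zeta_j\) are independent and uniform on \([-1/Q,1/Q]\). Put \(o=-w/(16\sqrt n)\), so that \(o+\zeta\in D'\). Let \(X_0\) be uniform on \(\Sigma\) and independent of \(\zeta\), and set
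\[
X_1:=(1-\tau)X_0+\tau(o+\zeta),
\qquad
\tau:=\frac{t}{t+b-w^\top o}.
\]
Then \(X_1\in D'\), \(|w^\top X_1-b|\le r\), and \(1-\tau\ge1/(48n)\). Conditioning on \(\zeta\) shows that \(X_1\) has density at most \((48n)^{2n}/\vol(\Sigma)\) with respect to \(\vol\).

We claim that \(X_1\in\Omega_{2\beta}\) with probability at least \(1/2\). If \(\tau\le Q^{-8}\), then \(\|X_1-X_0\|\le2\sqrt n\,Q^{-8}\le1/(6NQ)\), and the claim follows from \eqref{eq:stability}. If \(\tau>Q^{-8}\), condition on \(X_0\). Each block of \(X_1\) is then uniform on a segment in \(\D\) of length at least \(2Q^{-9}\). Along this segment the squared norm is \(\theta^2\) plus a constant, for a suitable arclength parameter \(\theta\). The set on which \(N\) times the squared norm is within \(2\beta\) of a given integer thus has length at most \(4\sqrt{\beta/N}\). A union bound over \(N+1\) integers and \(n\) blocks bounds the failure probability by \(4n\sqrt{N\beta}\,Q^9\le6n/Q\le1/2\). This proves the claim.

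Since \((48n)^2\le Q^{1/20}\), we conclude that
\[
\vol(K)\ge\tfrac12(48n)^{-2n}\vol(\Sigma)\ge Q^{-n/20}M^{-38}\ge Q^{-n/10}.
\]

\emph{Construction of \(X\).}
Take \(Z\) from Proposition~\ref{prop:hard}. Given \(Z\), let \(X\) be uniform on the ball of radius \(r\) about \(Z\). By convexity, \(Z\in D'\) and \(\dist(Z,H)\le r\). Moreover, \(Z\in\Omega_{2\beta}\) and \(r+M^{-34}\le\min\{\gamma,M^{-2}\}\). Property (a) follows from \eqref{eq:stability}, which also gives \(\chi(X)=\chi(Z)\).

For (b), condition on \(Z\). Applying (P1) on lines through \(Z\) shows that the maximum of \(|P|\) on the small ball is at least \((r/(8\sqrt n))^j\|P\|\). Applying (P1) in that ball shows that \(|P(X)|\) is at least \((\alpha/(4d))^j\) times this maximum with probability at least \(1-\alpha\). Finally, \(32d\sqrt n\le Q\).

For (c), the independence of \(X-Z\) and \(Z\) gives \(|\E[\chi(X)e^{i\xi^\top X}]|\le\varepsilon\) for all \(\xi\). Since \(\clip t\) is the average of \(\sgn(t-\theta)\) over \(\theta\in[-1,1]\), it suffices to treat products of signs. Discard factors that are constant on \(\Omega\). Normalize each remaining affine function \(a\) to have a unit gradient, so that \(|a|\le2\sqrt n\) on \(\Omega\).

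Replace \(\sgn\) by the square wave of period \(8\sqrt n\), averaged over shifts in \([-\varepsilon,\varepsilon]\). This function is bounded by \(1\) and agrees with \(\sgn\) for \(\varepsilon<|t|\le2\sqrt n\). Its \(l\)th Fourier coefficient is \(O(\min\{1/|l|,\sqrt n/(\varepsilon l^2)\})\), so the absolute values of its coefficients sum to \(O(\log(n/\varepsilon))\le Q\). The modified product therefore has correlation at most \(Q^{k+1}\varepsilon\) with \(\chi(X)\). It differs from the original only if some \(|a(X)|\le\varepsilon\), which has probability at most \(2(k+1)\varepsilon\sqrt d/r\). This proves (c).
\end{proof}

\subsection{Cluster Decomposition}

Let \(F\in\mathcal V_k(a)\). On \(D\), the terms whose zero sets miss \(D\) can be absorbed into \(P_0\). Combine terms that have the same hyperplane. If none remains, add one deep hyperplane with the zero polynomial.

Choose a unit vector whose inner product with each remaining unit normal is at least \(1/M\) in absolute value. Such a vector exists because a uniform point of the unit ball violates one of these conditions with probability at most \(2h\sqrt d/M<1\). Use it as the last axis of orthonormal coordinates \(x=(y,t)\). The hyperplanes become the graphs of at most \(h\) distinct affine functions \(\ell_i(y)\), and at the regular points of \(D\),
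\begin{equation}
F=P_0+\sum_i\one[t>\ell_i(y)]\,P_i,
\qquad \deg P_i\le k.
\label{eq:graphs}
\end{equation}
From now on \(F\) denotes the right side on all of \(\R^d\).

We cluster the \(\ell_i\) by single linkage in the norm \(\|\cdot\|\): the distance between two clusters is the least distance between their members. Each cluster \(C\) has a representative member \(\ell_C\) and a polynomial \(P_C:=\sum_{i\in C}P_i\). Start with singletons. While the two closest clusters \(C,C'\) are at a distance \(\delta\le r\), record the term
\[
\bigl(\one[t>\ell_C(y)]-\one[t>\ell_{C'}(y)]\bigr)P_C
\]
with cluster \(C\) and scale \(\delta\). Then merge the two clusters, keeping \(\ell_{C'}\) as the representative. When the process stops, record \(\one[t>\ell_C(y)]P_C\) with scale \(\delta=r\) for each remaining cluster \(C\).

There are at most \(h\) recorded terms, and their sum telescopes to \(F-P_0\). The merging distances are positive and nondecreasing. Hence a term with cluster \(C\) and scale \(\delta\) satisfies
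\begin{equation}
\|\ell_i-\ell_C\|\le h\delta\quad(i\in C),
\qquad
\|\ell_i-\ell_j\|\ge\delta\quad(i\in C,\ j\notin C).
\label{eq:cluster}
\end{equation}
A term recorded at a merge also satisfies \(\|\ell_C-\ell_{C'}\|\le h\delta\). Define the \emph{weight} of a term by
\[
\max\bigl\{|P_C(y,\ell_C(y)+h\delta\theta)|:\ \|y\|\le\sqrt n,\ |\theta|\le1\bigr\},
\]
and let \(\omega\) be the largest weight.

\begin{lemma}[Elementary expansion]
\label{lem:expansion}
On \(\Omega\), the functions \(F-P_0\) and \(P_0\) are linear combinations of elementary functions. The absolute values of the coefficients sum to at most \(M^{O(k+1)}\omega\) and \(Q^k\|P_0\|\), respectively.
\end{lemma}

\begin{proof}
For a recorded term, write \(P_C\) as a polynomial in \(y/\sqrt n\) and \(\theta=(t-\ell_C(y))/(h\delta)\). By (P2), the absolute values of its coefficients sum to at most \(Q^k\omega\). The coordinates of \(y/\sqrt n\) equal their clipped versions on \(\Omega\).

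A term recorded at a merge vanishes on \(\Omega\) unless \(t\) lies between \(\ell_C(y)\) and \(\ell_{C'}(y)\). There \(|\theta|\le1\), so we may replace \(\theta\) by \(\clip\theta\). For the other terms, \(\delta=r\) and \(\|\ell_C\|\le2\sqrt nM\), so \(|\theta|\le M^{39}\) on \(\Omega\). We then replace \(\theta\) by \(M^{39}\clip(\theta/M^{39})\). Writing each indicator as \((1+\sgn)/2\) and summing over the terms proves the first claim. The second follows from (P2) in the variables \(x/\sqrt n\).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:vanishing}}

\begin{proof}
Let \(U\) be the set of regular points of \(D\cap(A_\star\cup B_\star)\). It does not depend on \(F\), and it is nonempty by Lemma~\ref{lem:localization}(a). Suppose that \(\chi F\ge0\) on \(U\). Choose a recorded term of weight \(\omega\), with cluster \(C\) and scale \(\delta\). The graph of \(\ell_C\) is deep. Let \(X\) be the corresponding random point from Lemma~\ref{lem:localization}.

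\emph{Test hyperplanes.}
Put \(\lambda=M^{-40}\delta\), and consider the affine maps
\[
T(y,t)=\Bigl(y,\ \ell_i(y)\pm\frac{j\lambda}{k+1}\Bigr),
\qquad i\in C,\quad 1\le j\le k+1.
\]
Discard those whose image is one of the graphs in \eqref{eq:graphs}, and call the remaining list \(\mathcal T\). It has at most \(2h(k+1)\le M\) entries. The vertical distance from \(X\) to the graph of \(\ell_C\) is at most \(2rM\). Hence, for \(T\in\mathcal T\),
\[
\|TX-X\|\le2rM+h\delta+\lambda\le M^{-34}.
\]
Since \(X\) has a density, \(TX\) is almost surely regular. By Lemma~\ref{lem:localization}(a), it belongs to \(U\) and has label \(\chi(X)\). Lemmas~\ref{lem:localization}(c) and~\ref{lem:expansion} now give
\begin{equation}
\E|F(TX)|=\E[\chi(X)F(TX)]\le M^{O(k+1)}\varepsilon\,(\omega+\|P_0\|).
\label{eq:upper}
\end{equation}
The same bound holds when \(T\) is the identity.

\emph{The largest term is visible on the test hyperplanes.}
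Choose \(\theta_0\in[-1,1]\) such that the polynomial \(P(y):=P_C(y,\ell_C(y)+h\delta\theta_0)\) has \(\|P\|=\omega\). Apply Lemma~\ref{lem:localization}(b) to \(P\) with \(\alpha=1/4\), and to the differences \(\ell_i-\ell_j\) with \(\alpha=1/(4h^2)\). By \eqref{eq:cluster}, with probability at least \(1/2\) the horizontal part \(y\) of \(X\) satisfies
\begin{equation}
|P(y)|\ge M^{-39k}\omega,
\qquad
|\ell_i(y)-\ell_j(y)|\ge2\lambda\quad(i\in C,\ j\notin C).
\label{eq:generic}
\end{equation}

Fix such a \(y\). Sort the numbers \(\ell_i(y)\), \(i\in C\), and divide them into maximal runs in which consecutive numbers differ by less than \(2\lambda\). By \eqref{eq:generic}, no \(\ell_j(y)\) with \(j\notin C\) lies in the range of a run. By \eqref{eq:generic} and maximality, the open intervals of length \(2\lambda\) immediately below and above a run contain no \(\ell_j(y)\) at all. On each of these two intervals, \(F(y,\cdot)\) agrees with a polynomial of degree at most \(k\). The upper polynomial minus the lower one is the sum of the \(P_i(y,\cdot)\) over the run. Summing over the runs gives \(P_C(y,\cdot)\).

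Each of these intervals contains \(k+1\) test points \(TX\), spaced \(\lambda/(k+1)\) apart. They lie on none of the graphs, so their maps were not discarded. They are within \(3h\delta\) of the height \(\ell_C(y)+h\delta\theta_0\). Lagrange interpolation at that height therefore has coefficients of absolute value at most \((3h\delta(k+1)/\lambda)^k\le M^{41k}\). Thus
\[
|P(y)|\le M^{41k}\sum_{T\in\mathcal T}|F(TX)|.
\]
Taking expectations and using \eqref{eq:upper} and \eqref{eq:generic}, we obtain
\begin{equation}
\omega\le M^{O(k+1)}\varepsilon\,(\omega+\|P_0\|).
\label{eq:omega}
\end{equation}

\emph{The polynomial part.}
Lemma~\ref{lem:localization}(b) gives \(\|P_0\|\le M^{O(k+1)}\E|P_0(X)|\). Lemma~\ref{lem:expansion} gives \(|P_0|\le|F|+M^{O(k+1)}\omega\) on \(\Omega\). Combining these with \eqref{eq:upper} for the identity and with \eqref{eq:omega} yields
\[
\omega+\|P_0\|\le M^{O(k+1)}\varepsilon\,(\omega+\|P_0\|).
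\]
By \eqref{eq:epsilon}, the factor on the right is less than \(1\) once \(c\) is a sufficiently small absolute constant. Hence \(\omega=\|P_0\|=0\), and Lemma~\ref{lem:expansion} shows that \(F\) vanishes on \(U\).
\end{proof}

\subsection{Proof of the Main Theorem and the Dichotomy}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Substituting the parameters of Lemma~\ref{lem:ridge} into Theorem~\ref{thm:simulation} proves (i) and (iii) for \((A_\star,B_\star)\), and hence for all compact subsets. It remains to find finite subsets that satisfy (ii).

Fix \(k\) with \(h:=\lfloor Q^{cn/(k+1)-1}\rfloor\ge1\); for all other \(k\), (ii) is trivial. Normalize affine functions so that their coefficient vectors lie on the unit sphere of \(\R^{d+1}\). The tuples \(a=(a_1,\ldots,a_h)\) then form a compact space. Given \(a\), take \(U\) from Proposition~\ref{prop:vanishing}. For \(x\in U\), consider the linear functional \(F\mapsto\chi(x)F(x)\) on the finite-dimensional space \(\mathcal V_k(a)\).

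The convex hull of these functionals contains \(0\). Otherwise, the separating hyperplane theorem in their linear span would give an \(F\) with \(\chi F\ge0\) on \(U\) that does not vanish identically on \(U\). Hence there are a finite set \(U_a\subseteq U\) and convex weights \(\mu_x\) such that
\[
\sum_{x\in U_a}\mu_x\chi(x)F(x)=0
\qquad\text{for every }F\in\mathcal V_k(a).
\]
In particular, no member of \(\mathcal V_k(a)\) has \(\chi F>0\) throughout \(U_a\). For all \(a'\) in a neighborhood of \(a\), the points of \(U_a\) remain regular and the indicators \(\one[a_i'>0]\) are unchanged on \(U_a\). The same conclusion therefore holds for \(\mathcal V_k(a')\).

Finitely many of these neighborhoods cover the space of tuples. Take the union of the corresponding sets \(U_a\), and then the union over the finitely many relevant \(k\). Let \(A\) and \(B\) be its parts in \(A_\star\) and \(B_\star\). A network of degree \(k\) with \(\nu\) breakpoints and width \(W\le h/\nu\) agrees at regular points with a member of some \(\mathcal V_k(a')\). It fails on the set \(U_a\) whose neighborhood contains \(a'\). Thus \(\nu W_\rho(A,B)\ge h+1\), which proves (ii).
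\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
If \(\rho\) is not piecewise polynomial, then one of its finitely many smooth pieces is not a polynomial, and \eqref{eq:sim_smooth} applies. If \(\rho\) is piecewise polynomial, take \(Q=n^{50}\). By Lemma~\ref{lem:ridge}, the pair \((A_\star,B_\star)\) is ridge separable with \(h\), \(d\), \(1/\gamma\), and \(\log\Lambda\) all polynomial in \(n\). By Theorem~\ref{thm:main}(ii), its separating width for \(\rho\) is \(n^{\Omega(n)}\).
\end{proof}

\end{document}
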